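# On the reduction of minimum cost local permutation problems to shortest paths: a short proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** The *minimum cost local permutation* (MCLP) problem asks for a cheapest permutation of $\{1,\dots,n\}$ among those that move no point further than $w$. Charlton, Vukadinović Greetham and Singleton reduced it to finding a shortest path in a directed acyclic graph whose size, for fixed $w$, is linear in $n$. We give a short, self-contained proof of their theorem, for the same graph and all $0\le w<n$.

We read each vertex as a pool of numbers from which each edge removes one. Along a path from start to end, each of $1,\dots,n$ enters the pool and none is left at the end, so the $n$ removals form a permutation. This observation replaces the inductive invariant and case analysis of the original proof. The theorem for $N$ simultaneous permutations follows by applying the result to each coordinate.

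## 1 Introduction

Charlton, Vukadinović Greetham and Singleton [4] introduced the MCLP problem in order to compute the *adjusted error* [6] between two household energy profiles. Their main theorem says that a shortest path through a certain layered graph yields a cheapest local permutation. A proof has to answer two questions:

1. Why is the function read off a path a permutation?
2. Why does every local permutation come from a path?

In [4] the first question is settled by an induction on a two-part invariant, whose inductive step has nine cases. The second is settled by checking the edge relation element by element. We make one change of coordinates for the whole graph. After it, the first question is answered by following a single number along the path, and the second by two inclusions that express locality.

The correspondence between permutations and sequences of sets is not new. It underlies dynamic programming over subsets [2,7], and Balas [1] uses a related layered network for restricted travelling salesman problems. Permutations of bounded displacement are counted by finite-state methods in [8,10]. Closest to the graph of [4] is the juggling state diagram of Boyce and Knutson, whose walks are related to permutations in [3,5,9]. Our contribution is only a simpler proof, which we compare with the nearest earlier arguments at the end of Section 3.

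Section 2 states the problem, and Section 3 contains the whole proof of the main theorem. Section 4 deduces the version for $N$ permutations. For completeness, Sections 5 and 6 recover the theorem on merging profiles and the running time bounds of [4]. Section 7 concludes.

## 2 The MCLP problem

Fix integers $0\le w<n$. We write $[m]:=\{1,\dots,m\}$, which is empty when $m\le 0$.

**Definition 1.** A permutation $\pi$ of $[n]$ is *$w$-local* if $|\pi(i)-i|\le w$ for every $i$. These permutations form the set $\mathcal P(w,n)$. Given $C:[n]\times[n]\to\mathbb R$, a *solution* to $\mathrm{MCLP}(n,w,C)$ is a member of $\mathcal P(w,n)$ with the least value of
$$\mathrm{Cost}(\pi):=\sum_{i=1}^n C(i,\pi(i)).\qquad\square$$

Costs in [4] are non-negative, but their sign will play no part.

*Example 1.* Take $n=4$, $w=2$ and $C(i,j):=(3i-j)\bmod 5$. The permutation with values $3,1,4,2$ is $2$-local and is the only one of cost $0$, so it is the solution. $\square$

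## 3 Solving MCLP by a shortest path in a DAG

We first recall the graph of [4].

**Definition 2.** An *availability set* is a $(w+1)$-element subset of $\{-w,\dots,w\}$ containing $w$. For $0\le i\le n$, *layer* $i$ of the directed acyclic graph (DAG) $G(n,w,C)$ consists of the pairs $(i,S)$ with $S$ an availability set. There is an edge from $(i-1,S)$ to $(i,S')$ when some $t$ satisfies
$$t\in S,\qquad i+t\in[n],\qquad S'=\{m-1\mid m\in S\setminus\{t\}\}\cup\{w\}.\tag{1}$$
Taking the least such $t$, we give the edge the *label* $i+t$ and the *length* $C(i,i+t)$.

A *full path* is a path from $v_{\rm start}:=(0,\{0,\dots,w\})$ to $v_{\rm end}:=(n,\{0,\dots,w\})$. For a full path $P$, let $\pi_P(i)\in[n]$ be the label of its $i$th edge. $\square$

Now we change coordinates. The *pool* of the vertex $(i,S)$ is the translate $\{i+1+m\mid m\in S\}$, and within each layer we identify vertices with their pools. Definition 2 then reads as follows.

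- **(V)** The pools in layer $i$ are exactly the sets of $w+1$ integers, all greater than $i-w$, whose largest element is $i+w+1$. The pool of $v_{\rm start}$ is $[w+1]$, and that of $v_{\rm end}$ is $[n+w+1]\setminus[n]$.
- **(E)** An edge labelled $j$ leads from the pool $A$ in layer $i-1$ to the pool $A'$ in layer $i$ exactly when
$$j\in A\cap[n]\qquad\text{and}\qquad A'=(A\setminus\{j\})\cup\{i+w+1\}.$$

The condition in (E) is (1) with $j=i+t$. Since $i+w+1\notin A$, it forces $A\setminus A'=\{j\}$, so there is never more than one $t$ to choose from.

In words, the $i$th edge takes its label out of the pool and puts $i+w+1$ in. For instance, the solution of Example 1 appears as the path
$$\{1,2,3\}\xrightarrow{\;3\;}\{1,2,4\}\xrightarrow{\;1\;}\{2,4,5\}\xrightarrow{\;4\;}\{2,5,6\}\xrightarrow{\;2\;}\{5,6,7\}.$$

**Theorem 1 ([4, Theorem 1]).** *If $P$ is a shortest full path in $G(n,w,C)$, then $\pi_P$ is a solution to $\mathrm{MCLP}(n,w,C)$.*

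We prove one lemma for each question in the introduction.

**Lemma 1 (paths give local permutations).** *If $P$ is a full path, then $\pi_P\in\mathcal P(w,n)$.*

*Proof.* Every $j\in[n]$ lies in some pool on $P$: it is in the first pool if $j\le w+1$, and otherwise edge number $j-w-1$ puts it in. It is not in the last pool, so some edge takes it out, and that edge has label $j$. Thus $\pi_P:[n]\to[n]$ is onto, and hence a permutation. It is $w$-local because $|t|\le w$ in (1). $\square$

**Lemma 2 (local permutations give paths).** *Every $\pi\in\mathcal P(w,n)$ equals $\pi_P$ for some full path $P$.*

*Proof.* For $0\le i\le n$ put $A_i:=[i+w+1]\setminus\pi([i])$. Since $\pi^{-1}(j)\le j+w$ and $\pi(j)\le j+w$ for all $j\in[n]$, the $i$-element set $\pi([i])$ satisfies
$$[i-w]\subseteq\pi([i])\subseteq[i+w].$$
So $A_i$ has $w+1$ elements, all greater than $i-w$, and the largest is $i+w+1$. By (V) it is a pool in layer $i$, and $A_0$ and $A_n$ are the pools of $v_{\rm start}$ and $v_{\rm end}$.

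For $i\ge1$ we have $\pi(i)\in[i+w]\setminus\pi([i-1])=A_{i-1}$, and $A_i$ arises from $A_{i-1}$ by taking out $\pi(i)$ and putting in $i+w+1$. By (E), $A_{i-1}\to A_i$ is an edge labelled $\pi(i)$. $\square$

*Proof (Theorem 1).* By the two lemmas, $P\mapsto\pi_P$ maps the full paths onto $\mathcal P(w,n)$. By Definition 2, the length of $P$ is $\mathrm{Cost}(\pi_P)$. A shortest path therefore gives a cheapest permutation. $\square$

A full path always exists, because the identity is $w$-local. Also, by (E) a full path is determined by its labels, so $P\mapsto\pi_P$ is in fact a bijection.

*Remark 1 (the original proof).* The sets we call pools occur inside the invariant of [4, Lemma 2], and our sets $A_i$ are translates of those in [4, Lemma 3]. There are two savings. First, [4] proves that at every stage of every full path the pool and the labels used so far partition $[i+w+1]$. Lemma 1 shows that no description of the intermediate pools is needed. Second, translating the edge relation once, as (E), removes the double inclusion and the separate treatment of the offset $-w$ from the converse.

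*Remark 2 (juggling).* The complement of an availability set in $\{-w,\dots,w\}$ is a juggling state with $w$ balls and maximum height $2w$. The offset $t$ is a throw of height $t+w$, and full paths begin and end at the ground state.

Butler and Graham [3, Lemma 1], extending Chung and Graham [5], match walks between states with selections of entries in a matrix. They argue one direction by repeatedly updating residual capacities and leave the other to the reader; a height bound would need a further adjustment.

Knutson, Lam and Speyer [9, Lemma 3.3] state a correspondence for bijections $f$ of $\mathbb Z$, using translates of the sets $f(\{k\mid k\le i\})$. Their brief proof writes down the two maps, without verifying that the function read from a sequence of states is onto. That verification and the restriction to a finite window are what Lemmas 1 and 2 supply in our setting.

## 4 Extension to $N$ permutations

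**Definition 3.** Let $N\ge1$ and $C:[n]\times[n]^N\to\mathbb R$. A *solution* to $N\text{-MCLP}(n,w,C)$ is a tuple in $\mathcal P(w,n)^N$ with the least value of
$$\mathrm{Cost}(\pi^1,\dots,\pi^N):=\sum_{i=1}^n C(i,\pi^1(i),\dots,\pi^N(i)).\qquad\square$$

**Definition 4.** The DAG $G_N(n,w,C)$ has vertices $(i,S^1,\dots,S^N)$, where $0\le i\le n$ and each $S^r$ is an availability set. A vertex of layer $i-1$ is joined to a vertex of layer $i$ when, for each $r$, their $r$th availability sets satisfy (1) for some $t=t^r$. As shown in Section 3, each $t^r$ is unique. The edge has length $C(i,i+t^1,\dots,i+t^N)$.

A *full path* $P$ runs from layer $0$ to layer $n$, with every $S^r$ equal to $\{0,\dots,w\}$ at both ends. Its $i$th edge defines $\pi_P^r(i):=i+t^r$. $\square$

**Theorem 2 ([4, Theorem 2]).** *If $P$ is a shortest full path in $G_N(n,w,C)$, then $(\pi^1_P,\dots,\pi^N_P)$ is a solution to $N\text{-MCLP}(n,w,C)$.*

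*Proof.* Edges are defined coordinate by coordinate. So, lengths aside, a full path in $G_N$ is the same thing as an $N$-tuple of full paths in the graph of Definition 2. By Lemmas 1 and 2, $P\mapsto(\pi_P^1,\dots,\pi_P^N)$ maps the full paths onto $\mathcal P(w,n)^N$. By Definition 4 it takes length to cost. $\square$

## 5 Application to energy profiles

For profiles $\mathbf x,\mathbf y\in\mathbb R_{\ge0}^n$ and $p\ge1$, the adjusted error $E_p^w$ of [6] is given by
$$E_p^w(\mathbf x,\mathbf y)^p=\min_{\pi\in\mathcal P(w,n)}\sum_{i=1}^n|y_i-x_{\pi(i)}|^p .$$
Theorem 1 computes it, with $C(i,j):=|y_i-x_j|^p$.

To merge profiles $\mathbf x^1,\dots,\mathbf x^N$ into a forecast, [4] minimises $M(\mathbf y):=\sum_{r=1}^N E_p^w(\mathbf x^r,\mathbf y)^p$ using the costs
$$C(i,j^1,\dots,j^N):=\min_{f\in\mathbb R}\sum_{r=1}^N|f-x^r_{j^r}|^p.\tag{2}$$
This minimum is attained, and every minimiser lies between the least and greatest of the $x^r_{j^r}$, so it is non-negative.

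**Theorem 3 ([4, Theorem 3], stated there for even $p$).** *Let $p\ge1$, and let $\boldsymbol\pi=(\pi^1,\dots,\pi^N)$ solve the $N$-MCLP problem with costs (2). Let $f_i$ attain the minimum defining $C(i,\pi^1(i),\dots,\pi^N(i))$. Then $\mathbf f=(f_1,\dots,f_n)$ minimises $M$.*

*Proof.* We condense the argument of [4]. For $\boldsymbol\sigma\in\mathcal P(w,n)^N$ put $F(\mathbf y,\boldsymbol\sigma):=\sum_{i,r}|y_i-x^r_{\sigma^r(i)}|^p$, so that $M(\mathbf y)=\min_{\boldsymbol\sigma}F(\mathbf y,\boldsymbol\sigma)$. For all $\mathbf y$ and $\boldsymbol\sigma$,
$$F(\mathbf y,\boldsymbol\sigma)\ \ge\ \mathrm{Cost}(\boldsymbol\sigma)\ \ge\ \mathrm{Cost}(\boldsymbol\pi)\ =\ F(\mathbf f,\boldsymbol\pi)\ \ge\ M(\mathbf f).$$
Minimising over $\boldsymbol\sigma$ gives $M(\mathbf y)\ge M(\mathbf f)$. $\square$

## 6 Running time

The graphs are those of [4], so the bounds are unchanged. Each layer of $G_N$ has $\binom{2w}{w}^N$ vertices, each with at most $(w+1)^N$ outgoing edges. One pass through the layers finds a shortest path. For $w\ge1$ we have $w+1\le2w$ and $\binom{2w}{w}=\binom{2w-1}{w-1}+\binom{2w-1}{w}\le 2^{2w-1}$, so $(w+1)\binom{2w}{w}\le w4^w$.

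**Corollary 1 ([4]).** *Let $w\ge1$, and count the generation of an edge, including its length, as one step. Then MCLP can be solved in $O(nw\,4^w)$ steps, and $N$-MCLP in $O(nw^N4^{Nw})$ steps.* $\square$

For $w=0$ the identity is the only local permutation.

## 7 Conclusions

We have reproved the shortest path reductions of [4] for MCLP and $N$-MCLP, with the same graphs and no extra hypotheses. Once vertices are read as pools, a full path gives a permutation because each of $1,\dots,n$ enters the pool and must leave it. Conversely, a local permutation gives a full path because its first $i$ values include $[i-w]$ and lie in $[i+w]$.
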